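# Characterizing the Optimal Dimension Factor of Zeroth-Order Spectral Optimization with Data-Independent Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) optimizers for weight matrices usually draw random perturbations, measure loss differences along them, and post-process the result with momentum, subspace projection or orthogonalization. We determine how much any such scheme can reduce the usual dimension factor $mn$. Consider smooth nonconvex optimization of an $m\times n$ matrix from exact function differences, with smoothness measured in an arbitrary unitarily invariant norm and stationarity in its dual. We give an explicit number $D$ such that $\widetilde O(D\,L\Delta/\varepsilon^2)$ queries suffice. Every method whose perturbation directions are independent of its observations needs $\Omega(D)$ queries, already when $L\Delta/\varepsilon^2$ is a large constant.

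For $n\times n$ matrices, $D=n^2$ in the geometry of Muon and $D=n^{3/2}\sqrt k$ in the geometry of rank-$k$ partial orthogonalization. For Schatten-$q$ stationarity, $D\asymp n^{4q/(3q-2)}$ when $2\le q\le6$ and $D=n^{3/2}$ when $q\ge6$. For square matrices we also determine the optimal factor under full Gaussian perturbations, up to logarithms. It is polynomially larger for every fixed $2<q<\infty$, so random subspaces provably help. No assumption is made on the rank or spectral gap of the gradients.

## 1 Introduction

ZO optimization makes it possible to fine-tune a large model with forward passes alone (Malladi et al., 2023). Its cost is a dimension factor: the standard analysis requires $mn$ times as many queries as gradient descent requires steps. Recent optimizers try to reduce this cost by using the matrix structure of the weights. LOZO and SubZero perturb inside random subspaces (Chen et al., 2024; Yu et al., 2025), and ZO-Muon also orthogonalizes the estimate (Lang et al., 2026). Chen and Ma (2026) observed that the estimate has a flat, noisy spectral tail. Their method ZO-MOPI therefore orthogonalizes only the leading directions.

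These methods are faster in experiments, but it is unclear what they can achieve in principle. The convergence bound for ZO-MOPI, for example, depends on an assumed energy-concentration constant and retains an error floor. Three questions arise. Can spectral post-processing reduce the dimension factor without structural assumptions on the gradient? Can a subspace drawn without looking at the objective help? What is the best that any combination of perturbations and post-processing can do?

We answer all three, up to logarithmic factors, for exact function differences. Theorem 4.3 gives the optimal dimension factor in every unitarily invariant norm, over all methods with data-independent perturbation directions. Theorem 4.4 gives the optimal factor for square matrices when the directions are full Gaussian matrices, as in MeZO. Comparing the two identifies the benefit of structured perturbations (Table 1). The lower bounds hold at fixed accuracy, so they determine the dependence on dimension but not its product with $1/\varepsilon^2$.

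The optimal method combines the two ingredients advocated by Chen and Ma, random subspaces and partial orthogonalization. Its update can contain far more noise than signal, and it still descends because the noise splits into independent low-rank pieces. The lower bound applies Gaussian integration by parts to both factors of a hidden low-rank matrix, and it recovers the same threshold.

## 2 Related Work

**Zeroth-order complexity.** The factor $d=mn$ in Euclidean geometry goes back to Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017). Xia and Yuan (2026) prove a matching $\Omega(dL\Delta/\varepsilon^2)$ bound for exact values in high dimension. Their bound covers fully adaptive methods and concerns the Euclidean norm.

**Spectral and subspace methods.** Muon (Jordan et al., 2024) can be read as steepest descent in the operator norm (Bernstein and Newhouse, 2024), which motivates our use of general matrix norms. Allen et al. (2026) obtain $O(k(m+n))$ queries per step by matrix sensing, assuming that every gradient is close to rank $k$. Our function class has no such restriction.

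**Sketching and estimation.** Our update is a noisy, orthogonalized version of generalized Nyström approximation (Clarkson and Woodruff, 2009; Nakatsukasa, 2020). Low-rank matrices hidden in Gaussian noise are standard hard instances for sketching (Li and Woodruff, 2016; Kacham and Woodruff, 2023). Here we must exclude even a polynomially small correlation with the hidden matrix. Our argument for this is in the spirit of the van Trees and Bhattacharyya inequalities. For full Gaussian perturbations we adapt the second-moment method of Banks et al. (2018) and Reeves et al. (2019).

## 3 Preliminaries

**Notations.** Matrices are $m\times n$ with $m\le n$, and $\sigma_i(G)$ is the $i$-th singular value. Let $\ell=\lfloor\log_2m\rfloor+1$ be the number of *dyadic* ranks $1,2,4,\ldots\le m$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. We write $\operatorname{msign}_s(G)=U_{[:,1:s]}V_{[:,1:s]}^\top$, where $U,V$ hold the singular vectors of $G$.

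**ZO optimization.** Fix a unitarily invariant norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We consider differentiable $f$ with
$$\|\nabla f(X)-\nabla f(X')\|_*\le L\|X-X'\|,\qquad f(0)-\inf f\le\Delta .$$
The goal is to return $X$ with $\|\nabla f(X)\|_*\le\varepsilon$, with probability at least $2/3$ for every such $f$.

**Data-independent perturbations.** An *oblivious method* first draws a random seed, which includes directions $Z_1,\ldots,Z_N$ with any joint law. At query $i$ it chooses a point $X_i$ and a scalar $\mu_i$ from the seed and all earlier answers. It then receives
$$f(X_i+\mu_iZ_i)-f(X_i).$$
Memory and computation are unrestricted. The model covers forward and central differences. It includes MeZO, as well as LOZO, SubZero, ZO-Muon and ZO-MOPI with randomly drawn subspaces.

By rescaling, the least sufficient $N$ depends on $L,\Delta,\varepsilon$ only through $T=L\Delta/\varepsilon^2$. We call it $Q(T)$. We write $Q_{\rm full}(T)$ when the $Z_i$ must be independent standard Gaussian matrices.

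**Spectral geometry.** Let $J_s$ have $s$ singular values equal to one and the rest zero. Define
$$\varphi(s)=\|J_s\|_*,\qquad b=\max_{G\ne0}\frac{\|G\|_*}{\|G\|_F},\qquad r_s=\frac{\varphi(s)}{b}\sqrt{\frac{mn}{s}},\qquad p_s=\min\{r_s,m\}.$$
Our two dimension factors, the second for $m=n$, are
$$\boxed{D=\max_{s\le m}\ r_s^2\min\Big\{1,\sqrt{s/p_s}\Big\}},\qquad \boxed{D_{\rm full}=\max_{s\le n}\ r_s\min\{r_s,\sqrt{ns}\}}.\tag{1}$$

In the algorithms and proofs we rescale so that $L=\varepsilon=b=1$ and $\Delta=T$. Then $\|\cdot\|_*\le\|\cdot\|_F\le\|\cdot\|$. We use the standard identity $\|J_s\|=s/\varphi(s)$, and the bound $\|X\|\le\|J_s\|\,\|X\|_{\rm op}$ for $X$ of rank at most $s$.

Let $\beta_s^2=\max_{j\le s}\varphi(j)^2/j$, and let $j_*$ attain the maximum for $s=m$. Grouping singular values gives
$$\|G\|_*\le\sum_{s\text{ dyadic}}\sigma_s(G)\varphi(s)\le\beta_m\sqrt{2\ell}\,\|G\|_F,\tag{2}$$
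where the last step uses $\sum_{s\text{ dyadic}}s\,\sigma_s(G)^2\le2\|G\|_F^2$. Also $\varphi(m)\ge b=1$. Taking $s=m$ and $s=j_*$ in (1) therefore yields
$$\beta_m^2\ge\frac1{2\ell},\qquad n\le r_m^2\le D\le mn,\qquad D\ge\frac{n\sqrt{mj_*}}{2\ell}.\tag{3}$$
For square matrices, $D\le D_{\rm full}\le n^2$.

**Gaussian matrices.** We use two standard facts about a $p\times q$ standard Gaussian matrix $\Gamma$ (Davidson and Szarek, 2001; Halko et al., 2011).

- **(G1)** We have $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt p+\sqrt q$ and $\mathbb E\|\Gamma\|_{\rm op}^2\le5\max\{p,q\}$. If $p\ge q$, all singular values lie within $\sqrt q+z$ of $\sqrt p$ with probability at least $1-2e^{-z^2/2}$.
- **(G2)** For fixed $J$, with probability at least $1-2e^{-q/2}$, we have $\|J\Gamma\|_{\rm op}\le\|J\|_F+2\sqrt q\|J\|_{\rm op}$ and $\|J\Gamma\|_F\le2\sqrt q\|J\|_F$.

## 4 Method

Let $G=\nabla f(X)$. When $\|G\|_F$ is large, a plain MeZO step makes good progress. When it is small, ZO estimates have little noise, and a spectral step becomes affordable. The method mixes these two steps at random. We describe it with directional derivatives and account for finite differences in Appendix B.

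**How the estimates are constructed.** For a matrix $Y$ and independent standard Gaussian $Z_i$ of the same shape, put
$$\widehat Y=\frac1M\sum_{i=1}^M\langle Y,Z_i\rangle Z_i.\tag{4}$$
Given $A\in\mathbb R^{m\times w}$ and $B\in\mathbb R^{n\times w}$, perturbations of the forms $AZB^\top$, $ZB^\top$ and $AZ$ produce such estimates of
$$Y_0=A^\top GB,\qquad Y_1=GB,\qquad Y_2=A^\top G.$$

Set $F^2=mn/(\ell^2D)$ and $M=\lceil C\ell^2D\rceil$. For a dyadic rank $s$, set
$$a=\frac1{\ell\varphi(s)},\qquad \rho=\frac{F^2}{a^2}=\frac{r_s^2s}{D},\qquad w=\lceil C(\rho+\log n)\rceil,\qquad \eta=\frac{c\,sa}{\|J_s\|^2}.$$
The constants are chosen in the order $w$, $M$, $\eta$. Call $s$ *active* if $\rho>s$, or equivalently $r_s^2>D$. For active $s$, (1) forces $s<p_s$ and $D^2\ge r_s^4s/p_s$. Consequently
$$\rho/D\le p_s/r_s^2,\qquad \rho\le\sqrt{sp_s},\qquad \rho^2\le D,\tag{5}$$
where the third inequality follows by multiplying the first two.

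> **Algorithm 1: MeZO with occasional spectral steps**
>
> Start at $X=0$ and repeat $I=\lceil C\ell^5DT\rceil$ times:
> 1. With probability $1-1/M$, draw a standard Gaussian $Z$ and set $X\leftarrow X-\eta_0\langle G,Z\rangle Z$, where $\eta_0=c/(\ell mn)$.
> 2. Otherwise draw a uniform dyadic $s$. If it is active, run Algorithm 2.
>
> Return the starting point of a uniformly random iteration.

> **Algorithm 2: Partial orthogonalization from two random subspaces**
> 1. Draw $A,B$ with independent $\mathcal N(0,1/w)$ entries. Form $\widehat Y_0,\widehat Y_1,\widehat Y_2$ from independent queries.
> 2. Compute the root mean square $\widehat F$ of $\langle G,Z\rangle$ over $M$ further standard Gaussian directions.
> 3. Compute the rank-$s$ truncated SVD $\widehat U\Theta\widehat V^\top$ of $\widehat Y_0$, with singular values $\theta_1\ge\dots\ge\theta_s$.
> 4. If $\widehat F\le2F$ and $\theta_s\ge a/2$, set $K=\widehat V\Theta^{-2}\widehat U^\top$ and $X\leftarrow X-\eta\,\widehat Y_1K\widehat Y_2$.

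The schedule and all directions can be drawn in advance, so the method is oblivious.

**Why noisy factors are acceptable.** The usual descent lemma charges for the squared norm of the whole estimation error. The next lemma can charge much less. It and Lemma 4.2 are proved in Appendix A.

**Lemma 4.1.** *Let $Y\in\mathbb R^{m\times w}$, and let $J\in\mathbb R^{w\times n}$ have rank at most $s\le m$. For every $X$ and every $M\ge1$,*
$$\mathbb Ef(X+\widehat YJ)\le f(X+YJ)+\frac5M\Big(\|YJ\|^2+\frac{ms}{\beta_s^2}\|Y\|_F^2\|J\|_{\rm op}^2\Big).$$
*The same bound holds for products $J\widehat Y$ with $Y\in\mathbb R^{w\times n}$, with $ns$ in place of $ms$.*

**Why the update is a partial orthogonalization.** With exact outer factors, the update direction is $W=Y_1KY_2$. It has the properties of $\operatorname{msign}_s(G)$ that descent requires, without any spectral gap.

**Lemma 4.2.** *Fix a constant $C'$ and let $n$ be large. Suppose that $s$ is active and $\|G\|_F\le8F$. For suitable constants in $w$ and $M$, there is an event of probability at least $1-n^{-C'}$, determined by $A,B,\widehat Y_0$, on which:*

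1. *$\|Y_1\|_F,\|Y_2\|_F\le16F$.*
2. *If $\sigma_s(G)\ge a$, then $\theta_s\ge a/2$.*
3. *If $\theta_s\ge a/2$, then $\langle G,W\rangle\ge sa/4$, $\|W\|_{\rm op}\le4$, and $\|Y_1K\|_{\rm op},\|KY_2\|_{\rm op}\le4/a$.*

### 4.1 Convergence and Optimality

**Theorem 4.3.** *There are absolute constants $c,C,n_0,T_0$ such that, for all $n\ge n_0$, $m\le n$, $T\ge T_0$ and every unitarily invariant norm,*
$$cD\ \le\ Q(T)\ \le\ C\ell^5\,D\,T.$$
*Algorithm 1 attains the upper bound. The lower bound holds even for convex $f$.*

**Theorem 4.4.** *Under the same conditions with $m=n$,*
$$cD_{\rm full}\ \le\ Q_{\rm full}(T)\ \le\ C\ell^3\,D_{\rm full}\,T.$$

Up to logarithms, $D$ is thus the smallest dimension factor in any guarantee for an oblivious method, whatever its dependence on $T$. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Consequences for Common Geometries

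For the Schatten-$q$ dual norm, $\varphi(s)=s^{1/q}$. If $q\le2$, then $r_m^2=mn$ and so $D=mn$. If $q\ge2$ and $m=n$, then $r_s=ns^{1/q-1/2}$, and
$$D=\max_s\min\big\{n^2s^{2/q-1},\ n^{3/2}s^{(6-q)/(4q)}\big\},\qquad D_{\rm full}=\max_s\min\big\{n^2s^{2/q-1},\ n^{3/2}s^{1/q}\big\}.$$

The direction $\operatorname{msign}_k(G)$ is steepest descent when the dual norm is the Ky Fan norm $\sum_{i\le k}\sigma_i(G)$. There $\varphi(s)=\min\{s,k\}$ and $b=\sqrt k$. The maximum in (1) is attained at $s=k$, giving $D=n\sqrt{mk}$.

**Table 1: Optimal dimension factors for $n\times n$ matrices, up to logarithms.**

| Norm of the gradient | Full Gaussian perturbations | Any oblivious perturbations |
|---|---|---|
| Nuclear (Muon), or Schatten $q\le2$ | $n^2$ | $n^2$ |
| Schatten $2<q<6$ | $n^{(3q-2)/(2q-2)}$ | $n^{4q/(3q-2)}$ |
| Schatten $6\le q<\infty$ | $n^{(3q-2)/(2q-2)}$ | $n^{3/2}$ |
| Ky Fan $k$ (operator norm at $k=1$) | $n^{3/2}\sqrt k$ | $n^{3/2}\sqrt k$ |

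**The available gain depends on the truncation rank.** In the geometry of full orthogonalization, no post-processing improves on $mn$. In the geometry of rank-$k$ orthogonalization, the factor improves by $\sqrt{m/k}$ up to logarithms, and no oblivious method gains more.

**Random subspaces give a polynomial advantage.** For $2<q<\infty$ the last column is smaller than the middle one. At $q=6$ the factors are $n^{3/2}$ and $n^{8/5}$.

**The upper bounds apply under Frobenius smoothness.** A function that is $L$-smooth in the Frobenius norm is $b^2L$-smooth in our sense. For square matrices, $\widetilde O(n^{3/2}L\Delta/\varepsilon^2)$ queries therefore make the Schatten-6 norm of its gradient at most $\varepsilon$. We do not claim the lower bounds for this smaller class.

## 6 Conclusion

We determined, up to logarithms, the dimension factor of ZO optimization with data-independent perturbations in every unitarily invariant norm. Random subspaces combined with partial orthogonalization attain it. A further polynomial gain on this function class requires leaving the oblivious model, for example by choosing directions from earlier answers. The joint dependence on dimension and accuracy remains open, as does the optimal rate under minibatch noise.

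## Appendix A: Analysis of the Spectral Step

Split each $Z_i$ in (4) into its components parallel and orthogonal to $Y$. This shows that
$$\widehat Y\overset{d}{=}\chi Y+\sqrt{\chi/M}\,\big(\|Y\|_F\Gamma-\zeta Y\big),\qquad \zeta=\langle\Gamma,Y\rangle/\|Y\|_F,\tag{6}$$
where $\Gamma$ is standard Gaussian and $M\chi$ is an independent $\chi^2_M$ variable. The standard normal $\zeta$ is independent of $\chi$ and of the matrix in parentheses. The case $Y=0$ is trivial.

### Proof of Lemma 4.1

Smoothness implies, for any centered random matrix $E$ and fixed $X'$,
$$|\mathbb Ef(X'+E)-f(X')|\le\tfrac12\mathbb E\|E\|^2.\tag{7}$$
We apply (7) conditionally in three stages.

First, add $\sqrt{\chi/M}\,\zeta YJ$ to the argument of $f$. This changes the expectation by at most $\|YJ\|^2/(2M)$, and the argument becomes
$$X+\chi YJ+\sqrt{\chi/M}\,\|Y\|_F\,\Gamma J.$$

Second, write an SVD $J=\sum_{i\le s}d_ix_iy_i^\top$, omitting zero terms. The vectors $\Gamma x_i$ are independent standard Gaussians. Choose $j\le s$ with $\varphi(j)^2/j=\beta_s^2$, and split the sum into at most $2s/j$ groups of at most $j$ terms. This splits $\Gamma J$ into independent centered matrices. By (G1), each has mean squared norm at most $5m\|J\|_{\rm op}^2j^2/\varphi(j)^2$. Removing them one at a time costs at most
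$$\frac{5ms\,\|Y\|_F^2\|J\|_{\rm op}^2}{M\beta_s^2}.$$

Third, remove $(\chi-1)YJ$. Since $\operatorname{Var}\chi=2/M$, this costs at most $\|YJ\|^2/M$. The transposed statement has the same proof. ∎

### Proof of Lemma 4.2

Fix a small absolute constant $\delta$. Let $t=\min\{m,\lceil C\rho/\delta^2\rceil\}$, so that $t\ge s$. Write $G=U\Sigma V^\top+R$, where the first term is the rank-$t$ truncation. Either $R=0$ or $\|R\|_{\rm op}\le8F/\sqrt t$. Thus we can ensure $\|R\|_{\rm op}\le\delta a/10$.

Put $\widetilde A=A^\top U$ and $\widetilde B=B^\top V$. With a large enough constant in $w$, (G1) and (G2) give, except with probability $Ce^{-c\delta^2w}$,
$$\|\widetilde A^\top\widetilde A-I\|_{\rm op},\ \|\widetilde B^\top\widetilde B-I\|_{\rm op}\le\delta,\qquad \|RB\|_{\rm op},\ \|A^\top R\|_{\rm op},\ \|A^\top RB\|_{\rm op}\le\delta a.$$
They also give item 1 and $\|Y_0\|_F\le32F$. For the two-sided products, apply (G2) first to $B$ and then conditionally to $A$.

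By (6) and (G1), except with probability $Ce^{-cw}$,
$$\|\widehat Y_0-Y_0\|_{\rm op}\lesssim F\sqrt{w/M}=a\sqrt{\rho w/M}.$$
By (3) and (5), $\rho w\lesssim D$. A large enough constant in $M$ makes this error at most $\delta a$. Hence
$$\widehat Y_0=\widetilde A\Sigma\widetilde B^\top+E,\qquad\|E\|_{\rm op}\le3\delta a,\tag{8}$$
where we have left room for a further error $\delta a$ from finite differences. Since $w\ge C\log n$, the total failure probability is at most $n^{-C'}$.

Equation (8) gives $\theta_i\ge(1-\delta)\sigma_i(G)-3\delta a$ for $i\le s$. This proves item 2. If $\theta_s\ge a/2$, it also gives $\sigma_i(G)\le2\theta_i$ for $i\le s$.

Now suppose that $\theta_s\ge a/2$, and define
$$P=\Sigma\widetilde B^\top\widehat V\Theta^{-1},\quad P'=RB\widehat V\Theta^{-1},\quad S=\Sigma\widetilde A^\top\widehat U\Theta^{-1},\quad S'=R^\top A\widehat U\Theta^{-1}.$$
In operator norm, $P'$ and $S'$ are $O(\delta)$, and (8) gives
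$$\widetilde AP=\widehat U+O(\delta),\qquad \widetilde BS=\widehat V+O(\delta).$$
So $P$ and $S$ have singular values $1+O(\delta)$, and $S=\widetilde B^\top\widehat V+E'$ with $\|E'\|_{\rm op}=O(\delta)$. The norm bounds in item 3 follow from
$$W=(UP+P')(VS+S')^\top,\qquad Y_1K=(UP+P')\Theta^{-1}\widehat U^\top,\qquad KY_2=\widehat V\Theta^{-1}(VS+S')^\top.$$

Since $U^\top R=0$ and $RV=0$,
$$\langle G,W\rangle=\operatorname{tr}(P^\top P\Theta)+\operatorname{tr}(P^\top\Sigma E')+\operatorname{tr}(P'^\top RS').$$
The first term is at least $(1-O(\delta))\sum_i\theta_i$. The second is $O(\delta)\sum_{i\le s}\sigma_i(G)$ by von Neumann's trace inequality. The third is $O(\delta^3sa)$. For small $\delta$, the total is at least $\frac12\sum_i\theta_i\ge sa/4$. ∎

## Appendix B: Convergence Analysis

### Upper bound in Theorem 4.3

Expectations below are conditional on the current point $X$, and $X^+$ denotes the next point.

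**The MeZO step.** Apply the transposed Lemma 4.1 with $M=1$, $Y=G$, $J=-\eta_0I_m$ and $s=m$. We have $\|G\|\le m\|G\|_F$ and $\beta_m^{-2}\le2\ell$. Hence
$$\mathbb Ef(X^+)-f(X)\le-\eta_0\|G\|_F^2+C\eta_0^2\ell mn\|G\|_F^2\le-\frac{c\|G\|_F^2}{\ell mn}.\tag{9}$$

**The spectral step.** Put $\kappa_m=m\rho/M$ and $\kappa_n=n\rho/M$. We claim that every active $s$ satisfies
$$(\kappa_m+\kappa_n+\kappa_m\kappa_n)\,s/\beta_s^2\lesssim\|J_s\|^2.\tag{10}$$

If $s<j_*$, then (3) gives $\kappa_n\le mn^2j_*/(DM)\lesssim1$. Since $s/\beta_s^2\le\|J_s\|^2$, the claim follows.

If $s\ge j_*$, then $\beta_s^{-2}\le2\ell$. By (5), using $p_s\le m$ and $p_s\le r_s$ respectively,
$$\kappa_m\le\kappa_n\le\frac{mn}{\ell^2r_s^2},\qquad \kappa_m\kappa_n\le\frac{mn}{\ell^4r_s^2}.$$
The claim follows because $\|J_s\|^2=smn/r_s^2$.

Suppose that $\|G\|_F\le8F$. Condition on $A,B,\widehat Y_0,\widehat F$ such that the event of Lemma 4.2 holds and the step is taken. For fixed $J$ of rank at most $s$, (6) and (G1) give
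$$\mathbb E\|J\widehat Y_2\|_{\rm op}^2\lesssim\|JY_2\|_{\rm op}^2+nF^2\|J\|_{\rm op}^2/M.$$
Since $\|K\|_{\rm op}\le4/a^2$, it follows that
$$\mathbb E\|Y_1K\widehat Y_2\|_{\rm op}^2\lesssim1+\kappa_n,\qquad \mathbb E\|K\widehat Y_2\|_{\rm op}^2\lesssim(1+\kappa_n)/a^2.$$

Apply Lemma 4.1 first to $\widehat Y_1$ given $\widehat Y_2$, and then to $\widehat Y_2$. This gives
$$\mathbb Ef(X^+)\le f(X-\eta W)+C\eta^2\Big(\frac{1+\kappa_n}{M}\|J_s\|^2+(\kappa_m+\kappa_n+\kappa_m\kappa_n)\frac{s}{\beta_s^2}\Big).$$
Here $\kappa_n\le\rho\le M$. Lemma 4.2, (10) and smoothness now yield
$$\mathbb Ef(X^+)-f(X)\le-\eta sa/4+C\eta^2\|J_s\|^2\le-c\,a^2\varphi(s)^2=-c/\ell^2.\tag{11}$$

**Exceptional events.** Whenever a spectral step is taken, $\|K\|_{\rm op}\le4/a^2$. All parameters and norm-equivalence constants are polynomially bounded in $n$. By smoothness and Gaussian moment bounds, $f(X^+)-f(X)$ therefore has $L^2$ norm at most $n^{C}(1+\|G\|_F)^4$. For large $n$, this exponent does not depend on the constants in $w$ and $M$.

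If $\|G\|_F\le8F$, choose $C'$ large in Lemma 4.2. By Cauchy–Schwarz, failure of its event contributes at most $n^{-5}$ to the expectation. If $\|G\|_F=xF$ with $x>8$, the chi-square lower tail gives
$$\Pr(\widehat F\le3F)\le(9e/x^2)^{M/2}.$$
Since $M\ge n$, the whole spectral step then contributes at most $n^{-5}$.

**Finite differences.** Taking $\mu_i=2\iota/\|Z_i\|^2$ makes each difference quotient accurate to within $\iota$. Let $\iota=n^{-C''}$ with $C''$ large. The errors in $\widehat Y_0$ and $\widehat F$ fit in the slack left in (8) and in the last display.

The errors in $\widehat Y_1,\widehat Y_2$ change the expectation by at most $\iota n^C$ when $\|G\|_F\le8F$, and they preserve the moment bound above. The error in (9) is at most $\iota n^C(1+\|G\|_F)$. It is absorbed by halving $c$ and adding $n^{-5}$.

**Summation.** Suppose that $\|G\|_*>1$. If $\|G\|_F\ge F$, then (9) gives a decrease of $c/(\ell^3D)$.

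Otherwise, (2) provides a dyadic $s$ with $\sigma_s(G)\ge a$. This rank is active, because $sa^2\le\|G\|_F^2<F^2$. It is selected with probability $1/(\ell M)$, and both tests then pass with probability at least $1/2$. In this case (11) gives a decrease of $c/(\ell^3M)$. Thus, for every $X$,
$$\mathbb Ef(X^+)\le f(X)-\frac{c}{\ell^5D}\mathbf 1\{\|G\|_*>1\}+n^{-4}.$$

Summing over $I$ iterations shows that the output fails with probability at most $C\ell^5D(T/I+n^{-4})\le1/5$. The expected number of queries is at most $5I$. If the schedule drawn in advance calls for more than $50I$ queries, return $0$ instead. This has probability at most $1/10$, so the total failure probability is below $1/3$. ∎

### Upper bound in Theorem 4.4

Define $F$ and $\rho$ using $D_{\rm full}$, and take $M=\lceil CD_{\rm full}\rceil$. In Algorithm 2, estimate $G$ itself by (4). Move by $-\eta\operatorname{msign}_s(\widehat G)$ when $\widehat F\le2F$ and $\sigma_s(\widehat G)\ge a/2$.

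For active $s$, (1) gives $D_{\rm full}\ge r_s\sqrt{ns}$, so $n\rho\le D_{\rm full}$. When $\|G\|_F\le8F$, (6) and (G1) then give $\|\widehat G-G\|_{\rm op}\le a/4$, except with probability $Ce^{-cn}$. On this event, any step taken satisfies $\langle G,\operatorname{msign}_s(\widehat G)\rangle\ge sa/4$, which implies (11). The rest of the proof is unchanged, with a decrease of $c/(\ell^3D_{\rm full})$ per iteration. ∎

## Appendix C: Lower Bound Analysis

Let $\bar D$ denote $D$ or $D_{\rm full}$, according to the theorem being proved. For a small absolute constant $\delta$, set
$$\tau=\delta/\sqrt{\bar D},\qquad N=\lfloor\delta^4\bar D\rfloor .$$
Then
$$\tau r_m\le\delta,\qquad\tau\sqrt N\le\delta,\qquad\sqrt N/\tau\le\delta\bar D.\tag{12}$$

Fix a method with $N$ queries, and let $\Pi$ be the orthogonal projection onto the span of its directions. We hide the matrix $H=S+\tau\Gamma$, where $\Gamma$ is standard Gaussian and $S$, $\Gamma$ and the seed are independent. A *list* is a collection of $2N+1$ matrices $\Phi_i$ with $\|\Phi_i\|_F\le1$, computed from the seed and $\Pi H$.

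**Lemma C.1.** *Suppose that $\Pr(4\le\|S\|_*\le C_1)\ge0.95$, and that every list satisfies*
$$\Pr\big(\max_i\langle S,\Phi_i\rangle\ge\tfrac12\big)\le0.1.\tag{13}$$
*Then the method fails with probability greater than $1/3$ on some convex function with $\varepsilon=1$, $\Delta=3/2$ and $L=1+(2+C_1)^2$.*

*Proof.* Let $h(0)=0$ and $h'(z)=\min\{1,(z+2)_+\}$. Define
$$\psi(X)=\sqrt{1+\|X\|_F^2}-1,\qquad q(X)=\psi(X)-\langle H,X\rangle,\qquad f=h\circ q.$$
The function $f$ is convex, $f(0)=0$, and $f\ge-3/2$. The gradient of $\psi$ is bounded by one and is 1-Lipschitz in the Frobenius norm. Hence $f$ is $(1+(1+\|H\|_*)^2)$-smooth.

Run the method on $q$. Its answers are determined by the seed and $\Pi H$. Its $2N$ evaluation points and its output, normalized in Frobenius norm when nonzero, therefore form a list.

The matrix $(I-\Pi)\Gamma$ is independent of this list given the seed. Thus
$$\mathbb E\max_i\,\langle\tau\Gamma,\Phi_i\rangle_+\le\tau\sqrt N+\tau\sqrt{2\log(2N+2)}\le3\delta.$$
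Also $\mathbb E\|\tau\Gamma\|_*\le2\tau\sqrt n\,\varphi(m)=2\tau r_m\le2\delta$. With probability at least $0.85-8\delta$, we consequently have both
$$3\le\|H\|_*\le C_1+1\qquad\text{and}\qquad\max_i\langle H,\Phi_i\rangle\le1.$$

On this event, $q\ge-1$ at every evaluation point and at the output. The run on $f$ is then identical to the run on $q$. At its output, $\|\nabla f\|_*\ge\|H\|_*-1\ge2$. Averaging over $H$ gives a fixed function with the stated failure probability. ∎

### Lower bound in Theorem 4.3

Let $s$ attain the maximum defining $D$, and write $r=r_s$. Take
$$S=\alpha UV^\top,\qquad\alpha=\frac{C_0}{r\sqrt s}=\frac{C_0}{\varphi(s)\sqrt{mn}},$$
where $U\in\mathbb R^{m\times s}$ and $V\in\mathbb R^{n\times s}$ are independent standard Gaussian matrices.

With probability at least $0.95$, we have $\|UV^\top\|_{\rm op}\lesssim\sqrt{mn}$ and $\|UV^\top\|_F^2\gtrsim smn$. The first bound follows from (G1). For the second, apply to $U$ and then to $V$ the standard bound $\Pr(\xi\le x\,\mathbb E\xi)\le\sqrt{ex}$ for a nonzero positive semidefinite Gaussian quadratic form $\xi$.

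Pairing $S$ with $\operatorname{msign}_s(S)$ gives the first inequality in
$$\frac{\varphi(s)\|S\|_F^2}{s\|S\|_{\rm op}}\le\|S\|_*\le\varphi(s)\|S\|_{\rm op}.$$
So the first hypothesis of Lemma C.1 holds for suitable absolute constants $C_0,C_1$. It remains to prove (13).

**The posterior.** Fix the seed. Enlarge $\Pi$ to rank $N$ if necessary, and let $E_1,\ldots,E_N$ be an orthonormal basis of its range. Put
$$\kappa=\alpha/\tau,\qquad Y=\Pi H/\tau,\qquad\Xi=Y-\kappa\Pi(UV^\top).$$
Under the joint law, $\Xi=\Pi\Gamma$ is independent of $(U,V)$. Given $Y$, the density of $(U,V)$ is proportional to
$$\exp\big(-\tfrac12\|U\|_F^2-\tfrac12\|V\|_F^2-\tfrac12\|\Xi\|_F^2\big).$$
Integration by parts at fixed $Y$ therefore gives
$$\mathbb E\langle V,\mathcal F\rangle=\mathbb E\operatorname{div}_V\mathcal F+\kappa\,\mathbb E\langle\Xi^\top U,\mathcal F\rangle,\qquad \mathbb E\langle U,\mathcal F\rangle=\mathbb E\operatorname{div}_U\mathcal F+\kappa\,\mathbb E\langle\Xi V,\mathcal F\rangle.\tag{14}$$
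The fields $\mathcal F$ used below are smooth in $(U,V)$ and, with their derivatives, have polynomial growth. There are thus no boundary terms.

**Smoothing the maximum.** Add the zero matrix to the list. For $\omega>0$, define
$$g(W)=\omega^{-1}\log\sum_ie^{\omega\langle\Phi_i,W\rangle},\qquad\Phi=\nabla g(UV^\top).$$
Then $\|\Phi\|_F\le1$, and
$$\max_i\langle\Phi_i,UV^\top\rangle\le\langle\Phi,UV^\top\rangle+\omega^{-1}\log(2N+2).$$
The Hessian of $g$ is $\omega$ times a covariance of matrices in the Frobenius unit ball. We can write it as $\sum_j\lambda_jR_j\otimes R_j$, with $\|R_j\|_F=1$, $\lambda_j\ge0$ and $\sum_j\lambda_j\le\omega$.

**Integration in $V$.** Take $\mathcal F=\Phi^\top U$ in (14). Its divergence is $\sum_j\lambda_j\|U^\top R_j\|_F^2\le\omega\|U\|_{\rm op}^2$. Hence
$$\mathbb E\langle\Phi,UV^\top\rangle\le5\omega m+\kappa\mathcal J,\qquad\mathcal J:=\mathbb E\langle\Phi,UU^\top\Xi\rangle.\tag{15}$$
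Cauchy–Schwarz gives a first bound,
$$\mathcal J\le\mathbb E\big[\|U\|_{\rm op}\|U^\top\Xi\|_F\big]\le\sqrt{5msN}.\tag{16}$$

**Integration in $U$.** We also have $\mathcal J=\mathbb E\langle U,\mathcal F\rangle$ for $\mathcal F=\Phi\Xi^\top U$. The divergence of this field has three parts.

- Differentiating the explicit factor $U$ gives $s\langle\Phi,\Xi\rangle$.
- Differentiating $\Xi$ gives $-\kappa\langle\Phi,\sum_lE_lVU^\top E_l\rangle$.
- Differentiating $\Phi$ gives $\sum_j\lambda_j\operatorname{tr}(R_jVU^\top\Xi R_j^\top)$, which is at most $\omega\|VU^\top\Xi\|_F$.

The remaining term in (14) equals $\kappa\,\mathbb E\langle\Phi,\Xi VU^\top\Xi\rangle$. Therefore
$$\mathcal J\le s\sqrt N+\omega\sqrt{nsN}+\kappa\,\mathbb E\Big\|\Xi VU^\top\Xi-\sum_lE_lVU^\top E_l\Big\|_F .$$
The sum is the conditional mean of $\Xi VU^\top\Xi$ given $(U,V)$. The second moment of the last norm is thus at most
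$$\mathbb E\|\Xi VU^\top\Xi\|_F^2=s\,\mathbb E\|\Xi\|_F^4\le3sN^2.$$
We obtain a second bound,
$$\mathcal J\le s\sqrt N+\kappa\sqrt{3s}\,N+\omega\sqrt{nsN}.\tag{17}$$

**Combining the bounds.** By (12), $\alpha\kappa\sqrt N\le C_0^2\delta D/(r^2s)$.

If $r\ge m$, then $D=r^2\sqrt{s/m}$, and (16) gives $\alpha\kappa\mathcal J\lesssim\delta$.

If $r<m$, then $D\le r^2$ and $D^2\le r^3s$. The first two terms of (17), multiplied by $\alpha\kappa$, sum to at most
$$C_0^2\,\delta\,\frac D{r^2}+\sqrt3\,C_0^3\,\delta^2\frac{D^2}{r^3s}\lesssim\delta.$$

Substituting into (15) and optimizing $\omega$ gives
$$\mathbb E\max_i\langle S,\Phi_i\rangle\le C\delta+2\sqrt{\mathcal B\log(2N+2)},\qquad \mathcal B=5\alpha^2m+\mathbf 1\{r<m\}\,\alpha^2\kappa\sqrt{nsN}.$$

By (3), $r^2\ge D\ge n\sqrt m/(2\ell)$. The first term of $\mathcal B$ is therefore $O(\ell/\sqrt n)$. The second is $O(\sqrt n/r)$, and it is present only when $m>r\ge\sqrt n$. In that case it is $O(\sqrt\ell\,n^{-1/8})$.

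The expected maximum is thus $C\delta+o(1)$, uniformly in the seed, $m$ and the norm. It is nonnegative because the list contains zero. Markov's inequality gives (13) for small $\delta$ and large $n$. Lemma C.1 now yields $Q(T_0)>N$ for an absolute $T_0$, and $Q$ is nondecreasing. ∎

### Lower bound in Theorem 4.4

Let $s$ attain the maximum defining $D_{\rm full}$, and write $r=r_s$. Take $S=\sigma UV^\top$, where $U,V$ are independent Haar $n\times s$ orthonormal frames and $\sigma=4/\varphi(s)$. Then $\|S\|_*=4$ and $\sigma^2=16n^2/(r^2s)$. We verify (13).

**Reduction to regression.** By (G1), the Gram matrix of the directions is at least $(n^2/4)I$ with probability $1-o(1)$. On this event, the observations $\langle H,Z_i\rangle$ can be simulated by adding Gaussian noise to
$$y_i=\langle S,Z_i\rangle+\nu\xi_i,\qquad \nu=\tau n/2,\qquad\xi_i\overset{\rm iid}{\sim}\mathcal N(0,1).$$
It suffices to treat lists computed from $(Z_i,y_i)_{i\le N}$ and independent randomness.

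Let $\Phi$ be one member of such a list, and let $\pi$ be the posterior probability of the event $\mathcal A=\{\langle S,\Phi\rangle\ge1/2\}$. Let $S'$ be a conditionally independent posterior sample, with corresponding event $\mathcal A'$. Given the data,
$$\mathbb E\big[\langle S,S'\rangle\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}\big]=\big\|\mathbb E[S\mathbf 1_{\mathcal A}]\big\|_F^2\ge\pi^2/4.$$
Splitting the left side at $\langle S,S'\rangle=1/8$ and averaging gives
$$\Pr(\mathcal A)^2\le8\|S\|_F^2\,\Pr\big(\langle S,S'\rangle\ge\tfrac18\big).\tag{18}$$

**The second moment.** Let $\mathbb P_0$ be the law under which the $y_i$ are $\mathcal N(0,\nu^2+\|S\|_F^2)$, independent of each other and of the directions. Let $\mathcal L_S$ be the likelihood ratio with respect to $\mathbb P_0$. For two signals with inner product $x\ge0$, Mehler's formula gives
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\Big(1-\frac{x}{\nu^2+\|S\|_F^2}\Big)^{-N}\le e^{Nx/\nu^2}\le e^{zx},\qquad z:=\frac{4\delta^2D_{\rm full}^2}{n^2}.$$

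Write $\mathbb E_\otimes$ for expectation over two independent prior samples, and set
$$\mathcal R=\mathbb E_\otimes\big[\mathcal L_S\mathcal L_{S'}\mathbf 1\{\langle S,S'\rangle\ge\tfrac18\}\big],\qquad\bar{\mathcal L}=\mathbb E_\otimes\mathcal L_S.$$
The probability on the right of (18) equals $\mathbb E_0[\mathcal R/\bar{\mathcal L}]$. Since $\mathcal R\le\bar{\mathcal L}^2$, it is at most $(\mathbb E_0\mathcal R)^{1/2}$. Moreover,
$$\mathbb E_0\mathcal R\le e^{-z/8}\,\mathbb E_\otimes e^{2z\langle S,S'\rangle}.$$

Realize $U,V$ as the polar factors of independent standard Gaussian matrices $\Gamma_1,\Gamma_2$. Then $\mathbb E[\Gamma_1\mid U]=\gamma U$, and likewise for $V$, where
$$\gamma=\frac1s\,\mathbb E\sum_i\sigma_i(\Gamma_1)\ge\frac{(\mathbb E\|\Gamma_1\|_F)^2}{s\,\mathbb E\|\Gamma_1\|_{\rm op}}\ge\frac{\sqrt n}4.$$
We have $\langle S,S'\rangle=\sigma^2\langle U^\top U',V^\top V'\rangle$. The matrices $\Gamma_1^\top U'$ and $\Gamma_2^\top V'$ are independent $s\times s$ standard Gaussians. Jensen's inequality therefore gives
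$$\mathbb E_\otimes e^{2z\langle S,S'\rangle}\le(1-u^2)^{-s^2/2},\qquad u=\frac{2z\sigma^2}{\gamma^2}\lesssim\frac{zn}{r^2s}.$$

The inequality $D_{\rm full}^2\le nr^2s$ gives $u\lesssim\delta^2$. The inequality $D_{\rm full}\le r^2$ gives $u^2s^2\lesssim\delta^2z$. Hence $\mathbb E_0\mathcal R\le e^{-z/16}$ for small $\delta$.

Finally, (3) gives $z\ge\delta^2n/\ell^2$, and $\|S\|_F^2\le16n^2$. By (18), $\Pr(\mathcal A)$ is smaller than any inverse power of $n$. A union bound over the list proves (13), and Lemma C.1 completes the proof. ∎
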